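# With Padding and Extra Resources, Lazy Defenders Are Almost Optimal in General-Sum Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum security games, a defender loses little by ignoring that the attacker has only $k$ observations. In general-sum games the loss can be large. We study general-sum games in which $k$ is known and patrols may skip targets. Our defender solves only perfect-surveillance problems, with coverage requirements padded by confidence bounds. If at most $k^\alpha$ targets can be covered at once, then multiplying the average resource budget by any $\rho>1+\alpha$ brings this defender within $o(1)$ of the original optimum as $k$ grows, uniformly over the payoffs and the number of targets. The threshold is exact: for $\rho<1+\alpha$ the problem is NP-hard, even with one resource. With no extra resources, the defender is $\epsilon$-optimal against an attacker who trusts empirical frequencies, for all $k$ outside $O(1/\epsilon)$ intervals that are short on a logarithmic scale. When every resource can cover any single target, we give an approximation scheme that uses $1+\epsilon$ times the resources on average and works for every $k$.

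## Introduction

In a Stackelberg security game, a defender randomizes the assignment of resources to targets, and an attacker chooses a target after learning the distribution. A real attacker sees only a sample. An et al. (2012) formulated the problem of defending against an attacker with $k$ observations. It is a nonconvex problem, and its solution depends on the correlations between targets as well as on their coverage probabilities.

Blum, Haghtalab, and Procaccia (2014) asked whether this problem has to be solved at all. Consider a zero-sum game with $m$ resources, each covering at most $d$ targets. They proved that a *lazy* defender, who optimizes against a perfectly informed attacker, loses only $O(\sqrt{\ln(mdk)/k})$. The bound is uniform: it involves neither the payoffs nor the number of targets $n$. They also showed that it fails in general-sum games.

The failure goes beyond tie-breaking. In a general-sum game the defender profits by steering the attacker toward a tolerable target, which requires every other attractive target to *look* protected in the same sample. This is a coupon-collecting problem, and its value can be far below the Stackelberg value even for very large $k$. We show that perfect-surveillance algorithms can nevertheless handle it, and we determine how many extra resources an efficient defender needs.

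### Results and Implications

We compare two defenders who both know $k$:

1. The optimal defender plays the best strategy against $k$ observations and earns $V_k$.
2. The *padded lazy* defender replaces each requirement "be seen $h$ times at this target" by a coverage probability that meets it with high confidence. It then calls a solver for zero-sum games with perfect surveillance.

The second defender may have *load* $\rho$: it uses at most $\rho$ copies of each resource on average, and never more than $\lceil\rho\rceil$. Throughout, utilities lie in $[-1,1]$ and a patrol may skip targets on its schedule. The attacker ranks each target by a nonincreasing function of its observed coverage.

**Theorems 1 and 4 (informal).** *In general-sum security games with $md\le k^\alpha$, the padded lazy defender with any fixed load $\rho>1+\alpha$ earns $V_k-k^{-\Omega(1)}$. For any load $\rho<1+\alpha$, every nontrivial additive approximation is NP-hard, even with one resource, where the padded lazy defender runs in polynomial time.*

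The critical load is thus $\ln(mdk)/\ln k$. For fixed $m$ and $d$, an arbitrarily small surplus suffices once $k$ is large enough, and "large enough" does not depend on $n$ or on the payoffs. Intuitively, a union bound over the targets costs a factor $\ln(mdk)$ in coverage, and we show that even the best correlation scheme must pay $\ln k$.

Two further results complement this one. Theorem 2 uses no extra resources. It shows that, against an attacker who trusts empirical frequencies, each game has only $O(1/\epsilon)$ scales of $k$ at which a tailor-made algorithm can gain more than $\epsilon$. Theorem 3 concerns games in which every resource can cover any single target. There, load $1+\epsilon$ gives utility $V_k-\epsilon$ in polynomial time, with no relation assumed between $m$, $n$, and $k$.

### Related Work

The closest result is the zero-sum theorem of Blum, Haghtalab, and Procaccia (2014). The first half of our Lemma 1 is their argument. An et al. (2012; 2013) give optimization methods and experiments for general-sum games with limited surveillance.

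Muthukumar and Sahai (2019) treat general Stackelberg games by moving the commitment into the interior of a best-response region, an idea that our padding shares. Their strategy is asymptotically optimal in each fixed nondegenerate game. However, $k$ must exceed the dimension, which here is the number of targets, and the constants depend on the geometry of the payoffs. They note that the existence of a polynomial-time approximation scheme was unclear. Theorem 3 gives a bicriteria scheme for the basic security model. Gan et al. (2023) study commitments that are robust to worst-case follower errors, and bound their cost in terms of a payoff-dependent gap.

Pushing all competing targets below a common level is standard under perfect surveillance (Kiekintveld et al. 2009). Jalota, Ostrovsky, and Pavone (2024) use resource augmentation in a different security model. Coupon collecting with set-valued draws is studied by Falgas-Ravry, Larsson, and Markström (2016) and by Berend and Sher (2025). Our main outside tools are an inequality of Finner (1992) and the hardness of set cover.

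## Preliminaries

A security game has targets $1,\dots,n$ and $m$ resources.

- Each resource has a family of *schedules*, which are sets of at most $d$ targets. As in Korzhyk et al. (2011), each family is closed under taking subsets. It is specified by its maximal members. An *assignment* gives each resource a schedule and covers their union. A resource with the empty schedule is idle.
- An attack on $t$ gives the defender $u_d^c(t)$ if $t$ is covered and $u_d^u(t)\le u_d^c(t)$ otherwise. The attacker gets $u_a^c(t)$ or $u_a^u(t)\ge u_a^c(t)$. All four numbers lie in $[-1,1]$.

Let $U_d(t,y)=y\,u_d^c(t)+(1-y)\,u_d^u(t)$, and define $U_a$ likewise. The function $U_d(t,\cdot)$ is nondecreasing and 2-Lipschitz.

A *strategy* $S$ is a distribution over assignments, with coverage probabilities $p_i$. The attacker sees $k$ independent draws, called *days*, and finds target $i$ covered on $X_i$ of them. A *monotone* attacker has scores $\sigma(i,y)$ that are nonincreasing in $y$. It attacks the target $t$ maximizing $\sigma(t,X_t/k)$, with ties going to the lower index. The *empirical* attacker has $\sigma=U_a$. A Bayesian attacker with a Dirichlet prior, as in An et al. (2012), also has scores of this form.

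Let $U_k(S)=\mathbb E\,U_d(t,p_t)$, and let $S_k^*$ attain $V_k=\max_S U_k(S)$. Algorithms receive $k$ in unary and the scores as a table.

**Load.** A strategy of load $\rho\ge1$ has $\lceil\rho\rceil$ copies of each resource, of which at most $\rho$ are non-idle in expectation. The benchmark $V_k$ always refers to load 1. The set $P_\rho$ of coverage vectors of load $\rho$ is a polytope. It is closed downward, because targets can be skipped.

A *lazy solver* finds an optimal load-$\rho$ strategy for zero-sum payoffs and a perfectly informed attacker. One call decides whether $z\in P_\rho$: set $u_a^u(i)=z_i$ and $u_a^c(i)=z_i-1$, and check whether the attacker's value is at most zero. If so, randomly skipping targets implements $z$. For one resource and constant $\rho$, the solver is a linear program of polynomial size.

**Views and demands.** A *view* is a pair $v=(i,y)$. Unless we say otherwise, $y\in\{0,1/k,\dots,1\}$. Order the views lexicographically by $(\sigma(i,y),-i,-y)$, and write $\preceq$ for this order. The attacker chooses the highest of the views $(i,X_i/k)$, which we call the *winning* view.

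The *demand* $h_i(v)$ is the least $h\in\{0,\dots,k\}$ with $(i,h/k)\preceq v$, or $\infty$ if there is none. The winning view is at most $v$ exactly when the sample *meets* $h(v)$, that is, when $X_i\ge h_i(v)$ for all $i$. We write
$$F_h(x)=\Pr(\mathrm{Bin}(k,x)<h).$$

**Probabilistic tools.** In the *Poisson model*, the number of days is $\mathrm{Poi}(k)$. The numbers of occurrences of different assignments are then independent, and $X_i\sim\mathrm{Poi}(kp_i)$. The median of $\mathrm{Poi}(k)$ is $k$. Hence an event that is monotone under adding days, in either direction, is at most twice as likely in the actual model as in the Poisson model.

*Finner's inequality* concerns events $E_i$, each determined by some members of a finite family of independent random variables. Give the events weights $w_i\ge0$ such that, for each variable, the events that use it have total weight at most 1. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{w_i}$.

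Finally, for $Z\in[-1,1]$ and $\epsilon\in(0,1]$, Markov's inequality applied to $1-Z$ gives
$$\Pr(Z\ge\mathbb EZ-\epsilon)\ge\epsilon/2.\tag{1}$$

## Main Results

We first define the padded lazy strategy $L=L(k,\rho,\epsilon)$, for rational $\rho\ge1$ and $\epsilon\in(0,1/4]$. Let $\beta=\epsilon/(2mdk)$. Let $\Delta$ be $\sqrt{\ln(mdk/\epsilon)/k}$ rounded up to a multiple of $1/k$.

The *price* $\psi(h)$ is the least $x\in[0,1]$ with $F_h(x)\le\beta$, rounded down to a multiple of $\beta/k$. Prices are nondecreasing and $\psi(0)=0$. Since $F_h$ is $k$-Lipschitz,
$$F_h(\psi(h))\le2\beta,\qquad\text{and}\qquad F_h(x)\le\beta\ \Rightarrow\ \psi(h)\le x.\tag{2}$$

A view $v$ is *affordable* if its demands are finite, at most $mdk$ of them are positive, and $(\psi(h_i(v)))_i\in P_\rho$. Choose an affordable view $v=(t,y)$ that maximizes $U_d(v)$. Then $L$ is any load-$\rho$ strategy with coverage
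$$x_t=\max\{0,y-\Delta\},\qquad x_i=\psi(h_i(v))\quad(i\ne t).$$

The highest view is affordable, and so is every view above an affordable one. Binary search therefore finds $L$ with $O(\log(nk))$ calls to a lazy solver and polynomial additional time.

### Upper Bound with Extra Resources

**Theorem 1.** *Fix $\alpha\ge0$, a rational $\rho>1+\alpha$, and $\kappa\in(0,1/2]$ with $\kappa<\rho-1-\alpha$. Let $\epsilon=1/\lceil4k^\kappa\rceil$. For every security game with $md\le k^\alpha$ and every monotone attacker,*
$$V_k-U_k(L(k,\rho,\epsilon))\le O\left(k^{-\kappa}+\sqrt{\frac{\ln(mdk)}{k}}\right).$$
*The hidden constant depends only on $\alpha$, $\rho$, and $\kappa$.*

Two lemmas reduce the theorem to a question about meeting demands.

**Lemma 1.** *There is a view $v$ with $U_d(v)\ge V_k-2\Delta-\epsilon$ such that $S_k^*$ meets $h(v)$ with probability at least $\epsilon/2$.*

*Proof.* Let $p$ be the coverage of $S_k^*$, let $(t,X_t/k)$ be the winning view, and let $W=U_d(t,X_t/k)$. Let $H$ consist of the $\min\{n,mdk+1\}$ targets with the highest views $(i,0)$. At most $mdk$ targets are seen covered, so $t\in H$. Hence
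$$U_d(t,p_t)\le W+2\max_{i\in H}(p_i-X_i/k)_+ .$$
By the sub-Gaussian maximal inequality, the maximum has expectation at most $\sqrt{\ln(mdk+2)/(2k)}\le\Delta$. So $\mathbb EW\ge V_k-2\Delta$.

By (1), $W\ge V_k-2\Delta-\epsilon$ with probability at least $\epsilon/2$. Let $v$ be the highest view whose utility is at least this large. On that event, the winning view is at most $v$. □

**Lemma 2.** *The strategy $L$ exists, and $U_k(L)\ge U_d(v)-2\Delta-4\epsilon$ for every affordable $v$.*

*Proof.* It suffices to consider the chosen view $v=(t,y)$, for which $h_t(v)=ky$. If $x_t>0$, Hoeffding's inequality gives $F_{ky}(x_t)\ge1-\epsilon>2\beta$, so $x_t<\psi(ky)$ by (2). In all cases, then, $x\in P_\rho$ and $\Pr(X_t>ky)\le\epsilon$.

By (2), some other target misses its demand with probability at most $2\beta mdk=\epsilon$. So with probability at least $1-2\epsilon$, the view of $t$ is at least $v$ and all other views are below $v$. In that case $t$ is attacked, and $U_d(t,x_t)\ge U_d(v)-2\Delta$. □

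It remains to turn a small chance of meeting all demands into a very high chance of meeting each one. For a strategy with coverage $p$ and demands $h$, define the *failure vector* by
$$f_i=\Pr(\mathrm{Poi}(kp_i)<h_i).$$
The key observation is that, up to a logarithmic factor, the failure vector is itself a feasible coverage vector.

**Lemma 3.** *If a load-1 strategy meets $h$ with probability at least $1/k$, then $f/\ln(2k)\in P_1$.*

*Proof.* Suppose not. Since $P_1$ is closed downward, it can be separated from this point by a nonnegative vector. That is, there is $w\ge0$ with $w\cdot f>\ln(2k)$ such that every assignment covers weight at most 1.

In the Poisson model, the event $X_i\ge h_i$ depends only on the counts of assignments that cover $i$. Finner's inequality gives
$$\frac1{2k}\le\prod_i(1-f_i)^{w_i}\le e^{-w\cdot f}<\frac1{2k},$$
a contradiction. □

Let $\tau=(\ln^2k)/k$. The next lemma says how much extra coverage a single target needs.

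**Lemma 4.** *Fix $\lambda\ge1$ and $\eta\in(0,1)$, and let $k$ be large in terms of them. Suppose that $\Pr(\mathrm{Bin}(k,p)\ge h)\ge1/k$, and let $f=\Pr(\mathrm{Poi}(kp)<h)$. Then $F_h(x)\le k^{-\lambda}$ for $x\in[0,1]$ in each of these cases:*

*(a) $\tau\le p\le1-\tau$ and $x\ge p+\eta p(1-p)$;*

*(b) $p<\tau$ and $x\ge\max\{(\lambda+\eta)p,\ f/\ln^2k\}$.*

*Proof.* Assume $h\ge1$, since $F_0=0$.

(a) Let $s=kp(1-p)\ge\frac12\ln^2k$. Bernstein's inequality gives
$$\Pr(\mathrm{Bin}(k,p)\ge kp+\eta s/2)\le e^{-\Omega(s)}<1/k,$$
so $h<kp+\eta s/2$. By monotonicity we may take $x=p+\eta p(1-p)$. Then $\mathrm{Bin}(k,x)$ has mean $kp+\eta s$ and variance at most $2s$. A second application of Bernstein's inequality gives $F_h(x)\le e^{-\Omega(s)}\le k^{-\lambda}$.

(b) The Chernoff bound and the hypothesis give $h\le2\ln^2k$. Fix $\gamma\in(0,1)$ with $(1-\gamma)(\lambda+\eta)>\lambda$. If $f>k^{\gamma-1}$, then $kx\ge k^\gamma/\ln^2k\ge2h$, and so $F_h(x)\le e^{-kx/8}\le k^{-\lambda}$.

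Now suppose $f\le k^{\gamma-1}$. The function $G(z)=\Pr(\mathrm{Poi}(z)<h)$ is the survival function of a Gamma distribution with shape $h\ge1$. It is therefore log-concave, with $G(0)=1$, so $G(\mu z)\le G(z)^\mu$ for $\mu\ge1$. Comparing with the Poisson model,
$$F_h(x)\le2G(kx)\le2f^{\lambda+\eta}\le k^{-\lambda}.\qquad\square$$

**Lemma 5.** *Fix $\alpha\ge0$ and $1+\alpha<\lambda<\rho$. Let $k$ be large in terms of them, and let $md\le k^\alpha$. If a load-1 strategy $S$ meets $h$ with probability at least $1/k$, then some $x\in P_\rho$ has $F_{h_i}(x_i)\le k^{-\lambda}$ for all $i$.*

*Proof.* Conditioning $S$ on covering every target with $h_i=k$ can only increase the probability of meeting $h$. So assume that these targets have $p_i=1$. Let $R$ be a load-1 strategy with coverage $f/\ln(2k)$, given by Lemma 3.

Write $\rho=a+b$, with an integer $a\ge1$ and $b\in(0,1]$. Let $\eta=\min\{b,\rho-\lambda\}/4$. Call $i$ *high* if $p_i>1-\tau$. There are at most $2md$ high targets.

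Each day, deploy $a$ independent draws from $S$. Let $B$ be the event that they leave some high target uncovered. Since $a\ge\rho-1>\alpha$, we have $\Pr(B)\le2md\,\tau^a\le\eta$ for large $k$. Use the last copy of the resources as follows.

- If $B$ occurs, deploy a fresh draw from $S$.
- Otherwise, deploy a fresh draw from $S$ with probability $b-2\eta$, a draw from $R$ with probability $\eta$, and nothing with the remaining probability.

The expected number of copies used is at most $a+\Pr(B)+b-\eta\le\rho$. Let $x$ be the resulting coverage. Whatever the first $a$ draws are, a fresh draw from $S$ follows with probability at least $b-2\eta$. Thus
$$1-x_i\le(1-p_i)^a\bigl(1-(b-2\eta)p_i\bigr).$$

If $\tau\le p_i\le1-\tau$, this gives $x_i\ge p_i+\eta p_i(1-p_i)$, and Lemma 4(a) applies.

If $p_i<\tau$, it gives
$$x_i\ge1-e^{-(\rho-2\eta)p_i}\ge(\rho-3\eta)p_i\ge(\lambda+\eta)p_i .$$
The draws from $R$ also give $x_i\ge\eta f_i/(2\ln(2k))\ge f_i/\ln^2k$. So Lemma 4(b) applies.

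Finally, let $i$ be high. Missing it in the first $a$ draws triggers $B$, so $1-x_i=(1-p_i)^{a+1}$. If $h_i=k$, then $x_i=1$. Otherwise failure requires two uncovered days, and
$$F_{h_i}(x_i)\le(k\tau^{a+1})^2=k^{-2a}\ln^{4a+4}k\le k^{-\lambda},$$
because $2a\ge a+1\ge\rho>\lambda$. □

*Proof of Theorem 1.* The gap is at most 2, so we may assume that $k$ is large. Fix $\lambda$ with $1+\alpha+\kappa<\lambda<\rho$. Then $\epsilon/2\ge1/k$ and $\beta\ge k^{-\lambda}$.

Let $v$ be the view from Lemma 1. Some sample meets its demands, so they are finite and at most $mdk$ are positive. By Lemma 5 and (2), $v$ is affordable. Lemma 2 now gives $U_k(L)\ge V_k-4\Delta-5\epsilon$. □

### Upper Bound without Extra Resources

For $K\ge1$, define the *window* of $K$ to be the interval
$$\bigl[K,\ C\epsilon^{-2}K\ln(mdK/\epsilon)\bigr],$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2.** *For every security game with the empirical attacker and every rational $\epsilon\in(0,1/4]$, there are at most $5/\epsilon$ windows such that every $k$ outside them satisfies*
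$$V_k-U_k(L(k,1,\epsilon))\le12\epsilon .$$

The positions of the windows depend on the game, but the bound on their number does not. On a logarithmic scale, they occupy an $O\bigl(\frac{\ln(\ln(mdK)/\epsilon)}{\epsilon\ln K}\bigr)$ fraction of $[1,K]$.

Meeting frequency requirements at one sample size does not imply that they can be met at larger ones. For example, take one resource and singleton schedules. The observed frequencies $1/k$ and $1-1/k$ on two targets can be attained with constant probability in $k$ days, but not in far more days. We show that success at two well-separated sample sizes rules this out.

Fix $\delta\in(0,1)$ and upward-closed sets $I_1,\dots,I_n\subseteq[0,1]$. Call $k$ *promising* if some load-1 strategy has $X_i/k\in I_i$ for all $i$ with probability at least $\delta$.

**Lemma 6.** *If $k_1$ and $k_2\ge32k_1/\delta^2$ are promising, then some $x\in P_1$ satisfies, for all $k$ and $i$,*
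$$\Pr(\mathrm{Bin}(k,x_i)/k\notin I_i)\le\exp\left(-\frac{\delta^2k}{1024\,k_2}\right).$$

*Proof.* For $j=1,2$, take a strategy witnessing that $k_j$ is promising. Let $q^{(j)}\in P_1$ be the expectation of $X/k_j$ conditioned on success. Set $x=(q^{(1)}+q^{(2)})/2$.

Fix $i$. If $0\in I_i$ or $x_i=1$, the probability in question is zero. Otherwise let $\theta=\inf I_i$, $r=\min\{\theta,1-\theta\}$, and $g=x_i-\theta$. Both $q_i^{(1)}$ and $q_i^{(2)}$ are at least $\theta$. We claim that $g>0$ and
$$\frac{g^2}{r+g}\ge\frac{\delta^2}{512\,k_2}.\tag{3}$$
The lemma then follows from the Chernoff bound, because
$$\mathrm{KL}(\theta\,\|\,x_i)=\int_\theta^{x_i}\frac{y-\theta}{y(1-y)}\,dy\ge\frac{g^2}{2(r+g)}.$$

If $\theta<1/(2k_1)$, then $0\notin I_i$ forces $q_i^{(1)}\ge1/k_1$, so $g\ge1/(4k_1)$. If $1-\theta<1/(2k_1)$, then $q_i^{(1)}=1$, so $g\ge(1-\theta)/2$. In this second case $x_i<1$ implies $q_i^{(2)}<1$, and hence $1-\theta\ge1/k_2$. In both cases $g\ge r/2$ and $g\ge1/(4k_2)$, which gives (3).

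Now let $r\ge1/(2k_1)$, and put $s=\sqrt{k_2r}\ge4/\delta$. Every integer $j\in[k_2\theta,\ k_2\theta+\delta s/4]$ has $\min\{j,k_2-j\}\ge s^2/2$. By Stirling's formula, for every $p$,
$$\Pr(\mathrm{Bin}(k_2,p)=j)\le\sqrt{\frac{k_2}{2\pi j(k_2-j)}}\le\frac1s .$$
The interval contains at most $\delta s/2$ integers. So, conditioned on success, $X_i$ lies above it with probability at least $1/2$. It follows that $g\ge g_0:=\delta s/(16k_2)$. The left side of (3) increases with $g$, and $g_0\le r$. It is therefore at least $g_0^2/(2r)=\delta^2/(512k_2)$. □

*Proof of Theorem 2.* For large enough $C$, every $k$ above the window of $K$ satisfies
$$\epsilon^2k/K\ge4096\ln(2mdk/\epsilon).\tag{4}$$

The empirical attacker's order does not depend on $k$, so we can allow views with any real $y\in[0,1]$. For each $w\in\{-1,-1+\epsilon,\dots\}\cap[-1,1]$, let $v_w$ be the highest such view with $U_d(v_w)\ge w$, if one exists. Define promising sizes for $w$ using $\delta=\epsilon/2$ and $I_i=\{y:(i,y)\preceq v_w\}$.

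Let $k_1(w)$ be the least promising size. Let $k_2(w)$ be the least promising size that is at least $32k_1(w)/\delta^2$. Take the windows of those of these numbers that exist, together with the window of 1. This gives at most $4/\epsilon+3\le5/\epsilon$ windows.

Let $k$ lie outside all of them. By (4) with $K=1$, we have $1/k\le\Delta\le\epsilon$. We may assume $V_k-3\epsilon\ge-1$, and choose a grid value $w\in[V_k-4\epsilon,V_k-3\epsilon]$. The view from Lemma 1 has utility at least $w$, so it is at most $v_w$. Hence $k$ is promising for $w$.

It follows that $k$ lies above the window of $k_1(w)$, and (4) gives $k\ge32k_1(w)/\delta^2$. So $k_2(w)$ exists, and $k$ lies above its window too. Lemma 6 and (4) give $x\in P_1$ with
$$\Pr(\mathrm{Bin}(k,x_i)/k\notin I_i)\le\beta\quad\text{for all }i.$$

Write $v_w=(t,y)$, and let $v=(t,\lfloor ky\rfloor/k)\succeq v_w$. Then $X_i/k\in I_i$ implies $X_i\ge h_i(v)$. Since $k$ is promising, the demands of $v$ are finite and at most $mdk$ are positive. By (2), $v$ is affordable at load 1. Lemma 2 gives
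$$U_k(L)\ge w-2/k-2\Delta-4\epsilon\ge V_k-12\epsilon.\qquad\square$$

### An Approximation Scheme

Call a game *unconstrained* if $d=1$ and every resource can cover every target.

**Theorem 3.** *For every fixed $\epsilon>0$, there is a polynomial-time algorithm that takes any unconstrained game, any $k$, and any monotone attacker, and returns an efficiently samplable strategy $S$ of load $1+\epsilon$ with $U_k(S)\ge V_k-\epsilon$.*

The new difficulty is that $m$ may be exponential in $k$. The optimum can then rely on many well-covered targets, one of which looks uncovered by chance. We keep this effect by covering those targets independently, while covering the others in large synchronized groups.

*Proof.* It suffices to obtain load $1+O(\epsilon)$ and loss $O(\epsilon)$ for small rational $\epsilon$. Assume $m\le n$, and let $k_0$ be large in terms of $\epsilon$.

For $\rho\in(1,2]$, any strategy that covers at most $2m$ targets per day, and at most $\rho m$ on average, can be implemented with load $\rho$. To do so, deal the covered targets to the resources cyclically from a random start.

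**Case 1: $k<k_0$.** Draw $s=\lceil(k+1)^2/\epsilon\rceil$ assignments independently from $S_k^*$, and play uniformly among these $s$ *slots*. The $k$ observed days and the day of the attack use distinct slots with probability at least $1-\epsilon/2$. In that case they are distributed as under $S_k^*$. So some uniform strategy on $s$ slots earns at least $V_k-\epsilon$.

Such a strategy gives each target a *pattern*, the set of slots that cover it. There are $s^k$ observation sequences, so at most $s^k$ targets are ever attacked. Enumerate these targets and their patterns. This fixes the utility and the winning view for each sequence.

Every other target needs a pattern that keeps it below the winning view on each sequence, and each slot can hold at most $m$ targets. Dynamic programming over the $(m+1)^s$ vectors of slot occupancies decides whether this is possible. We thus find the best such strategy in polynomial time.

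**Case 2: $k\ge k_0$ and $m\le k^\epsilon$.** Apply Theorem 1 with $\alpha=\epsilon$ and $\rho=1+2\epsilon$. Here $P_\rho=\{x\in[0,1]^n:\sum_ix_i\le\rho m\}$. Indeed, standard systematic sampling implements any such $x$ with at most $\lceil\rho m\rceil$ targets per day.

**Case 3: $k\ge k_0$ and $m>k^\epsilon$.** Let $p$ be the coverage of $S_k^*$, and let $G^*=\{t:U_d(t,p_t)\ge V_k-\epsilon\}$. By (1), the attack falls in $G^*$ with probability at least $\epsilon/2$. Let $v$ be a median of the winning view conditioned on this event, and define
$$g_t(x)=\Pr\bigl((t,\mathrm{Bin}(k,x)/k)\succeq v\bigr).$$
Then $S_k^*$ meets $h=h(v)$ with probability at least $\epsilon/4\ge1/k$, and $\sum_{t\in G^*}g_t(p_t)\ge\epsilon/4$.

Let $w\in[V_k-4\epsilon,V_k-3\epsilon]$ be a multiple of $\epsilon$. Call $t$ *eligible* if $U_d(t,1)\ge w$. For eligible $t$, let $y_t$ be the least $y\in[0,1]$ with $U_d(t,y)\ge w$. Every $t\in G^*$ is eligible, with $y_t\le(p_t-\epsilon)_+$. Give $t$ the weight $\omega_t=1$ if $g_t(y_t)\ge1-\epsilon$, and $\omega_t=\epsilon g_t(y_t)$ otherwise.

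*The set $G^*$ has weight at least 1.* Take $t\in G^*$ with $g_t(p_t)>0$. Then $g_t(x)=\Pr(\mathrm{Bin}(k,x)\le j)$ for some $j\ge0$. If $j\ge k(p_t-\epsilon/2)$, then $\omega_t=1$, either because $y_t=0$ or by Hoeffding's inequality. Otherwise, for $\ell\le j$ and $x\in(p_t-\epsilon/4,p_t)$,
$$\frac{\partial}{\partial x}\ln\Pr(\mathrm{Bin}(k,x)=\ell)=\frac{\ell-kx}{x(1-x)}\le-k\epsilon .$$
Therefore
$$g_t(y_t)\ge g_t(p_t-\epsilon/4)\ge e^{k\epsilon^2/4}g_t(p_t)\ge4\epsilon^{-2}g_t(p_t).$$
If no member of $G^*$ has weight 1, summing these inequalities proves the claim.

*The set $G^*$ is cheap.* In this case, define prices using $\beta=1/\lfloor k^{1+2\epsilon}\rfloor$. For a set $G$ of eligible targets, let
$$\mathrm{cost}(G)=\sum_{t\in G}y_t+\sum_{i\notin G}\psi(h_i).$$
Lemma 4, with $\lambda=1+2\epsilon$ and $\eta=\epsilon$, gives
$$\psi(h_i)\le(1+3\epsilon)p_i+f_i/\ln^2k .$$
This bound is trivial when its right side is at least 1, which includes the case $p_i>1-\tau$. Lemma 3 gives $\sum_if_i\le m\ln(2k)$. Hence $\mathrm{cost}(G^*)\le(1+4\epsilon)m$.

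*The algorithm.* Try every multiple $w$ of $\epsilon$ in $[-2,1]$, and every view whose demands are finite with at most $mk$ positive. For each choice, solve the linear relaxation of minimizing cost subject to weight at least 1. A basic optimal solution has at most one fractional target. Adding that target to $G$ costs at most $1\le\epsilon m$. Among the solutions of cost at most $(1+5\epsilon)m$, keep one with the largest $w$. By the two claims above, $w\ge V_k-4\epsilon$.

Split the targets outside $G$ with positive demand into groups of equal demand. Each group has size $\lceil m/k^\epsilon\rceil$, except for at most one smaller group per demand value. There are at most $k^{1+\epsilon}+k$ groups. Each day, independently cover every $t\in G$ with probability $y_t$, and every group of demand $j$ with probability $\psi(j)$.

By (2), some group misses its demand with probability $O(k^{-\epsilon})\le\epsilon$. Since $G$ has weight at least 1, the probability that no view in $G$ reaches $v$ is
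$$\prod_{t\in G}(1-g_t(y_t))\le\max\{\epsilon,e^{-1/\epsilon}\}=\epsilon .$$
So the attack falls in $G$ with probability at least $1-2\epsilon$, and the utility is at least $w-4\epsilon$.

The number of targets covered on a day is a sum of independent terms of size at most $2m/k^\epsilon$, with mean at most $(1+5\epsilon)m$. It exceeds $(1+6\epsilon)m$ with probability $e^{-\Omega(\epsilon^2k^\epsilon)}\le\epsilon/(k+1)$. Leave all resources idle on such days. This gives load $1+6\epsilon$ and changes the utility by at most $2\epsilon$. □

### Lower Bound

With general schedules, the load in Theorem 1 cannot be reduced.

**Theorem 4.** *Fix $\alpha>0$, $1\le\rho<1+\alpha$, and $\epsilon\in(0,1)$. For games with one resource, $d\le k^\alpha$, and the empirical attacker, it is NP-hard to distinguish between these cases:*

1. *$V_k\ge1-\epsilon$.*
2. *Every strategy $S$ of load $\rho$ has $U_k(S)\le-1+\epsilon$.*

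The utility of a samplable strategy can be estimated by simulation. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm at such a load guarantees any constant loss below the trivial bound of 2. Taking $\rho=1$ shows, under the same assumption, that no efficient algorithm can remove all the exceptions in Theorem 2.

We start from set cover instances with a small optimum.

**Lemma 7.** *Fix $\gamma\in(0,1/2)$. Given a set system on $N$ elements and an integer $s\le N^{2\gamma}$, it is NP-hard to distinguish whether there is a cover by $s$ sets or every cover has more than $(1-\gamma)s\ln N$ sets.*

*Proof.* Without the restriction on $s$, this is the gap theorem of Dinur and Steurer (2014), which builds on Feige (1998) and Moshkovitz (2015). We may assume that $N$ is large and $s\le N$. If a cover by $s$ sets exists, the greedy algorithm finds one with at most $s\ln(N/s)+2s$ sets. For $s>N^{2\gamma}$ this is at most $(1-\gamma)s\ln N$, so those instances can be decided in polynomial time. □

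*Proof of Theorem 4.* Decreasing $\alpha$ slightly, assume that it is rational. Choose $\gamma\in(0,1/2)$ so small that
$$2\gamma\alpha<1\qquad\text{and}\qquad1+\alpha-2\gamma\alpha>\rho/(1-\gamma)^4.\tag{5}$$
Take an instance from Lemma 7 with $N$ large. Set
$$k=\lceil N^{1/\alpha}\rceil,\qquad M=\left\lfloor\frac{k}{s\ln k}\right\rfloor\ge\frac{k^{1-2\gamma\alpha}}{2\ln k}.$$

The game contains $M$ disjoint replicas of the set system. Their elements are targets, and their sets, with all subsets, are the schedules. Thus $d\le N\le k^\alpha$. Each element has $u_a^u=1/(2k)$ and $u_a^c=1/(2k)-1$, and an attack on it gives the defender $-1$. One additional *safe* target always gives the attacker 0 and the defender 1. The safe target is attacked exactly when every element is seen covered at least once.

Suppose there is a cover by $s$ sets. Play uniformly over the $sM$ replicas of these sets. Some set is never drawn with probability at most $sMe^{-k/(sM)}\le1/\ln k$. Hence $V_k\ge1-2/\ln k$.

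Now suppose every cover has more than $(1-\gamma)s\ln N$ sets. Fix a load-$\rho$ strategy, and work in the Poisson model. The expected total number of nonempty schedules played is at most $\rho k$. So at least $\gamma M$ replicas each receive, in expectation, at most
$$\frac{\rho k}{(1-\gamma)M}\le\frac{\rho s\ln k}{(1-\gamma)^2}$$
schedules. Fix such a replica. Mark each day independently with probability
$$\vartheta=\min\left\{1,\ \frac{(1-\gamma)^4\ln N}{\rho\ln k}\right\}=\Omega(1).$$
The replica receives at most $(1-\gamma)^2s\ln N$ schedules on marked days in expectation. By Markov's inequality, these fail to cover it with probability at least $\gamma$.

Let $\nu_e$ be the expected number of days on which element $e$ is covered. Call $e$ *light* if $\vartheta\nu_e<\ln(2N/\gamma)$. By a union bound, the marked days miss some non-light element of the replica with probability at most $\gamma/2$. They therefore miss some light element with probability at least $\gamma/2$.

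The unmarked days are independent of the marked ones, and they miss a given element $e$ with probability $\exp(-(1-\vartheta)\nu_e)$. So the replica is left incompletely covered with probability at least
$$\phi=\frac\gamma2\left(\frac{2N}{\gamma}\right)^{1-1/\vartheta}=\Omega\left(\min\bigl\{1,\ k^{\alpha-\rho/(1-\gamma)^4}\bigr\}\right).$$
By (5), $M\phi=k^{\Omega(1)}$.

Each day touches at most $\lceil\rho\rceil$ replicas. Apply Finner's inequality with weight $1/\lceil\rho\rceil$ on each replica, and return to exactly $k$ days. The safe target is attacked with probability at most
$$2\exp\bigl(-\gamma M\phi/\lceil\rho\rceil\bigr)=o(1).$$
Hence $U_k(S)\le-1+o(1)$. □

## (Impossible) Extensions

### Known vs. Unknown Sample Size

In zero-sum games the lazy defender does not need to know $k$. In general-sum games some knowledge of $k$ is necessary, at any fixed load.

**Example 1.** Fix $\rho$, a large $k$, and $n>\lceil\rho\rceil k+2$. One resource can cover any single target, and the attacker is empirical. The utilities are as follows.

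| Target | $u_d^c=u_d^u$ | $u_a^u$ | $u_a^c$ |
|---|---|---|---|
| $1$ | $1$ | $0$ | $0$ |
| $2$ | $0$ | $1/4$ | $-3/4$ |
| $3,\dots,n$ | $-1$ | $1/(4n)$ | $1/(4n)-1$ |

With $k$ observations, some target $i\ge3$ is never seen covered, so target 1 is never attacked. Covering nothing is then optimal, and $V_k=0$. With $k'$ observations, cover target 2 with probability $1/2$ and each $i\ge3$ with probability $1/(2n)$. This shows that $V_{k'}\to1$ as $k'\to\infty$.

Consider any strategy $S$ of load $\rho$. With $k$ observations, target 2 is attacked only if $X_2<k/4$. So if $p_2\ge1/4$, then $U_k(S)\le-1/2+o(1)$. With $k'$ observations, target 1 is attacked only if $X_2\ge k'/4$. So if $p_2<1/4$, then $U_{k'}(S)\le1/2+o(1)$. Every strategy therefore loses $1/2-o(1)$ at one of two arbitrarily large sample sizes.

In this game the Stackelberg value is 1 while $V_k=0$. A guarantee that is uniform over games thus cannot be obtained by approximating the Stackelberg value.

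## Discussion

In the general-sum games studied here, limited surveillance changes what coverage should be requested, but a perfect-surveillance solver can still do the scheduling. When $md\le k^\alpha$, any load above $1+\alpha$ compensates for ignoring correlations, and doing with less than $1+\alpha$ is NP-hard.

Several questions remain. We have not optimized constants, and the exponent of the running time in Theorem 3 grows very quickly with $1/\epsilon$. We do not know whether that theorem holds at load exactly 1. Our proofs also use both the freedom to skip targets and a fixed number of observations. Attackers who decide when to stop watching, as in An et al. (2013), would need a separate analysis.
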